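# On the Inapproximability of Partition Functions in Energy-Based Sequence Models: A Proof Without Derandomization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a simpler proof of a theorem of Lin & McCarthy (2022): in an expressive family of energy-based sequence models, no randomized estimator approximates the partition function within a constant factor, even in expectation. The original proof derandomizes the estimator and uses it to decide the halting problem. We need neither step. We build a model whose strings are the estimator's own coin sequences, each weighted more heavily than the answer it produces. On this model, the estimator is too low on *every* random tape. A separate short argument gives an unconditional form of their results on rejection and importance sampling.

## 1 Introduction

An energy-based model (EBM) of sequences scores each string $\boldsymbol{x}$ with a weight $\tilde p(\boldsymbol{x})\ge 0$. Turning the scores into probabilities requires the **partition function** $Z=\sum_{\boldsymbol{x}}\tilde p(\boldsymbol{x})$. Lin & McCarthy (2022) showed that this sum cannot be approximated in any family that expresses all polynomial-time weight functions. Their main inapproximability result (their Theorem 4) rules out even a randomized estimator whose *mean* is within a constant factor of $Z$.

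Their proof hides the halting trace of a Turing machine in an EBM, with a weight large enough to separate the acceptable estimates in the halting and non-halting cases. It bounds the number of random bits the estimator reads, then enumerates these bits to compute a probability and decide halting. A second enumeration handles the mean.

Our observation is that the enumeration can be left to the partition function, which already sums over all bit strings. Read a string as a sequence of coin tosses for the estimator. If the estimator halts on these coins with answer $y$, give the string a weight well above $y$. Every answer then falls short of a single term of $Z$. It remains to check that $Z$ is finite, and to arrange that the estimator is being asked about this very model.

We fix definitions in §2 and give the entire proof in §3. In §4 we examine the requirement that estimators halt, and in §5 we treat sampling with a proposal distribution. The main proof depends on neither of these sections. We compare it with earlier work in §6.

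## 2 Background

The definitions are those of Lin & McCarthy (2022).

### 2.1 Weighted languages

Let $\mathbb B=\{\mathtt 0,\mathtt 1\}$. A **weighted language** is a function $\tilde p:\mathbb B^*\to\mathbb R_{\ge0}$. Its **support** is the set of strings of positive weight, and it is **normalizable** if $0<\sum_{\boldsymbol{x}}\tilde p(\boldsymbol{x})<\infty$. It is **efficiently computable** (in EC) if its weights are rational and some program computes them in time polynomial in $|\boldsymbol{x}|$.

### 2.2 EC-complete parametric families

A parametric family $\boldsymbol\Theta$ consists of finite rational vectors $\boldsymbol\theta$ describing models $\tilde p_{\boldsymbol\theta}$. We write $Z_{\boldsymbol\theta}$ for the partition function of $\tilde p_{\boldsymbol\theta}$.

The family is **EC-complete** if parameters can be constructed for any EC language from its program. That is, there is an algorithm $c$ that maps each polynomial-time weight program $P$ to a vector $c(P)\in\boldsymbol\Theta$ with $\tilde p_{c(P)}(\boldsymbol{x})=P(\boldsymbol{x})$ for all $\boldsymbol{x}$. On other inputs, $c$ need not halt. (The original definition uses weighted Turing machines as its programs. Appendix B gives the routine translation.)

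### 2.3 Estimators

A **randomized exact estimator** is a Turing machine that, for every $\boldsymbol\theta\in\boldsymbol\Theta$ and every random tape $\tau\in\mathbb B^{\mathbb N}$, halts with a rational output $\hat Z(\boldsymbol\theta,\tau)$. Here "exact" refers to termination and implies nothing about accuracy. Probabilities and expectations are over fair coin tosses on $\tau$. A deterministic estimator is one that ignores $\tau$.

As usual, a machine takes at least one step, and its first $n$ steps depend on at most the first $n$ random bits.

The only theorem we cite in §3 is **König's lemma** (König, 1927): an infinite prefix-closed subset of $\mathbb B^*$ contains all prefixes of some infinite sequence.

## 3 Every randomized estimator underestimates some Z

### 3.1 An EBM that outweighs the estimator's answers

**Theorem 1.** *Let $\boldsymbol\Theta$ be EC-complete, let $\hat Z$ be a randomized exact estimator, and let $\epsilon\in\mathbb Q_{>1}$. There is a $\boldsymbol\theta\in\boldsymbol\Theta$ such that $\tilde p_{\boldsymbol\theta}$ is normalizable and*
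$$Z_{\boldsymbol\theta}\ \ge\ 1+\epsilon\,|\hat Z(\boldsymbol\theta,\tau)|\qquad\text{for every tape }\tau. \tag{1}$$

*Proof.* For the text $w$ of a two-input program, let $w^\circ$ be the one-input program $\boldsymbol{x}\mapsto w(w,\boldsymbol{x})$. Let $A$ be the machine that, on input $w$ and tape $\tau$, computes $c(w^\circ)$ and outputs $\hat Z(c(w^\circ),\tau)$. Define a two-input program
$$
D(w,\boldsymbol{x})=\begin{cases}1+\epsilon|y| & \text{if $A$ on input $w$, with random bits $\boldsymbol{x}$, halts at step $|\boldsymbol{x}|$ with output $y$,}\\ 0&\text{otherwise.}\end{cases}
$$
Since $D$ simulates only $|\boldsymbol{x}|$ steps of $A$, it runs in polynomial time whether or not $A$ halts. So $\boldsymbol\theta=c(D^\circ)$ exists, and $\tilde p_{\boldsymbol\theta}(\boldsymbol{x})=D(D,\boldsymbol{x})$. From now on $A$ has input $D$. It therefore halts on every tape $\tau$, with output $\hat Z(\boldsymbol\theta,\tau)$.

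*The sum is large.* Given $\tau$, let $n$ be the step at which $A$ halts, and let $\boldsymbol{x}$ be the first $n$ bits of $\tau$. Then
$$Z_{\boldsymbol\theta}\ge\tilde p_{\boldsymbol\theta}(\boldsymbol{x})=1+\epsilon|\hat Z(\boldsymbol\theta,\tau)|>0 .$$

*The sum is finite.* The strings $\boldsymbol{x}$ on which $A$ is still running after $|\boldsymbol{x}|$ steps form a prefix-closed set. Since $A$ halts on every tape, König's lemma shows that this set is finite. Each string of positive weight extends one of its members by one bit, so $Z_{\boldsymbol\theta}$ has finitely many nonzero terms. □

### 3.2 No estimator is accurate in mean or in probability

**Corollary 1** (Lin & McCarthy, 2022, Theorem 4 and Lemma 1)**.** *Let $\boldsymbol\Theta$ be EC-complete and let $\epsilon\in\mathbb Q_{>1}$. No randomized exact estimator satisfies either of the following guarantees:*

- *(a) $1/\epsilon\le\mathbb E[\hat Z(\boldsymbol\theta,\tau)]/Z_{\boldsymbol\theta}\le\epsilon$ whenever $\tilde p_{\boldsymbol\theta}$ is normalizable;*
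- *(b) $P\big(Z_{\boldsymbol\theta}/\epsilon\le\hat Z(\boldsymbol\theta,\tau)\le\epsilon Z_{\boldsymbol\theta}\big)>2/3$ whenever $\tilde p_{\boldsymbol\theta}$ is normalizable.*

*Proof.* At the $\boldsymbol\theta$ of Theorem 1, every output is at most $(Z_{\boldsymbol\theta}-1)/\epsilon$. So the mean is below $Z_{\boldsymbol\theta}/\epsilon$, and the probability in (b) is zero. □

In particular, no deterministic estimator computes or approximates $Z$. The argument proves somewhat more than the original statements: the upper bounds in (a) and (b) can be deleted, and $2/3$ can be lowered to $0$.

## 4 Halting on every tape is essential

Section 3 uses König's lemma to exploit the requirement that the estimator halt on every tape. Some use of this requirement is unavoidable, because exempting a single tape makes guarantee (a) achievable.

**Proposition 1.** *Suppose that $\tilde p_{\boldsymbol\theta}(\boldsymbol{x})$ can be computed from $\boldsymbol\theta$ and $\boldsymbol{x}$. Then some machine halts on every tape except $\mathtt{000}\cdots$ and has expected output $Z_{\boldsymbol\theta}$.*

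*Proof sketch.* Use one-sample importance sampling with a geometrically distributed string length. □

On the other hand, halting on every *parameter* is inessential. We can admit machines that fall outside the definition in §2.3, at the price of one exhaustive search.

**Proposition 2.** *Theorem 1 still holds if $\hat Z$ is required to halt on every tape only when $\tilde p_{\boldsymbol\theta}$ is normalizable and has support $\mathbb B^*$.*

*Proof sketch.* Apply the same construction to the estimator's largest absolute output, and add a small background weight to every string. □

All sketched proofs are given in full in Appendix A.

## 5 No computable proposal gives finite variance

Lin & McCarthy (2022, Theorems 5 and 6) also exhibit a model for which ZFC, if consistent, proves no rejection-sampling envelope and no bound on importance-sampling variance. They appeal to Gödel's second incompleteness theorem. We can avoid that theorem by choosing a model for which the bounds are false.

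A **computable proposal** is a computable function $q:\mathbb B^*\to\mathbb Q_{\ge0}$ that sums to $1$. This covers the consistent locally normalized proposals in their theorems.

**Theorem 2.** *There is a normalizable $\tilde p\in\mathrm{EC}$, with all weights at most $1$, for which no computable proposal $q$ and constant $C$ satisfy $\tilde p(\boldsymbol{x})^2\le Cq(\boldsymbol{x})$ for all $\boldsymbol{x}$.*

*Proof sketch.* Give $\mathtt 1^i\mathtt 0^t$ weight $2^{-i}$ if the $i$th machine halts at step $t$. The tail of such a $q$ would yield a computable bound on $t$ in terms of $i$. □

**Corollary 2.** *Let $\tilde p$ be as in Theorem 2, and let $q$ be any computable proposal that is positive on its support. Then $\tilde p/q$ is unbounded, and the importance sampling estimator $\frac1N\sum_{n=1}^N\tilde p(\boldsymbol{x}^{(n)})/q(\boldsymbol{x}^{(n)})$, with independent samples from $q$, has infinite variance for every $N$. If ZFC is consistent, it proves no rational upper bound on either quantity.*

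Every EC-complete family contains this model. Positivity of $q$ on the support is the usual requirement for both sampling methods, and the original proofs assume it too.

## 6 Related work

The closest work is Lin & McCarthy (2022), to whom the setting and Corollary 1 are due. Theirs is the simplest earlier proof that we know. Table 1 compares it with ours. The device of letting a string's length pay for checking a long computation appears there and in Lin et al. (2021).

| Step needed for Corollary 1 | Lin & McCarthy (2022) | §3 |
|---|---|---|
| Checking a bounded computation in polynomial time | yes | yes |
| Diagonalization | inside the halting theorem | the substitution $w=D$ |
| König's lemma | implicit in the bound on random bits | yes |
| Reduction from the halting problem | yes | no |
| Separating two ranges of acceptable estimates | yes | no |
| Finding the bound on random bits algorithmically | yes | no |
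| Computing a probability by enumerating tapes | yes | no |
| Computing the mean by enumerating tapes | yes | no |

Table 1: Steps in the two proofs.

Running a program on its own text goes back to Turing (1937). The form $D^\circ$ is the one used to prove the recursion theorem (Kleene, 1938). Writing an expected output as a sum over halting coin sequences is also standard. Kaminski & Katoen (2015) do so in showing that recognizing upper bounds on the expected outcomes of probabilistic programs is $\Sigma^0_2$-complete. What we add is the choice of the estimator's own coin sequences as the support of the model it is asked about.

The supplementary results are closer to existing arguments. The estimator in Proposition 1 is well known (see Lyne et al., 2015, §5.1). Theorem 2 applies the tail argument of Lin & McCarthy, also found in Chen et al. (2018, Theorem 9), to a series of the kind introduced by Specker (1949). Kaminski & Katoen use a similar series.

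We do not revisit Lin & McCarthy's results on Transformers, on a particular value of $Z$ being independent of ZFC, or on model selection. None of them is used here.

## 7 Conclusion and future work

An EC-complete family can simulate any estimator and assign each of its runs a weight larger than that run's answer. An estimator that always halts has finitely many runs, so these weights define a normalizable model. These two facts prove the inapproximability theorem.

Our model contains the estimator's program, so the argument does not identify the smallest architectures on which estimation fails. Determining them remains a question for future work.

## A Proofs of supplementary results from the main text

*Proof of Proposition 1.* Read the tape up to its first $\mathtt 1$. If $n$ zeros precede it, let $\boldsymbol{x}$ be the next $n$ bits, and output $2^{2n+1}\tilde p_{\boldsymbol\theta}(\boldsymbol{x})$. This halts unless the tape is all zeros. Each $\boldsymbol{x}$ is chosen with probability $2^{-2|\boldsymbol{x}|-1}$, so the mean is $Z_{\boldsymbol\theta}$. □

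*Proof of Proposition 2.* Define a deterministic machine $B$ as follows. On input $\boldsymbol\theta$, it searches for an $m$ such that $\hat Z$ halts within $m$ steps on all $2^m$ choices of random bits. It then returns the largest absolute output. By König's lemma, $B$ halts whenever $\hat Z$ halts on every tape.

Construct $A$ and $D$ as in Theorem 1, with $B$ in place of $\hat Z$, and add $3^{-|\boldsymbol{x}|-1}$ to every value of $D$. These added weights sum to $1$. The program $D$ still runs in polynomial time, so $\boldsymbol\theta=c(D^\circ)$ exists.

Now $A$ ignores its random tape. On input $D$, either it never halts and $Z_{\boldsymbol\theta}=1$, or it halts at a fixed step $n$ and
$$Z_{\boldsymbol\theta}=1+2^n\big(1+\epsilon B(\boldsymbol\theta)\big).$$
In both cases $\tilde p_{\boldsymbol\theta}$ is normalizable with support $\mathbb B^*$. Hence $\hat Z$ halts on every tape, $B$ halts, and the second case holds. Since $B(\boldsymbol\theta)\ge|\hat Z(\boldsymbol\theta,\tau)|$ for all $\tau$, inequality (1) follows. □

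*Proof of Theorem 2.* List the input-free Turing machines $M_1,M_2,\dots$ by their binary descriptions. For $i,t\ge1$, put $\tilde p(\mathtt 1^i\mathtt 0^t)=2^{-i}$ if $M_i$ halts at step $t$. All other weights are zero. Simulating $t$ steps of $M_i$ takes time polynomial in $i+t$, so $\tilde p\in\mathrm{EC}$. Some machine halts, and each contributes at most once, so $0<Z\le1$.

Suppose that $\tilde p^2\le Cq$. We may take $C$ to be a positive integer. Given $i$, search for an $n$ with
$$\sum_{|\boldsymbol{x}|\le n}q(\boldsymbol{x})>1-4^{-i}/C .$$
The search ends because $q$ sums to $1$. Every string longer than $n$ then has probability below $4^{-i}/C$. If $M_i$ halts at step $t$, then $q(\mathtt 1^i\mathtt 0^t)\ge4^{-i}/C$, so $t\le n$. Running $M_i$ for $n$ steps therefore decides whether it halts. This contradicts the undecidability of the halting problem. □

*Proof of Corollary 2.* Write $r=\tilde p/q$ on the support of $q$. By Theorem 2, $\tilde p^2/q$ is unbounded. Since $\tilde p\le1$, so is $r$. Also $\mathbb E_q[r]=Z<\infty$, while $\mathbb E_q[r^2]=\sum\tilde p^2/q=\infty$. Hence the $N$-sample variance is infinite.

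A claimed rational bound on $r$ is violated by a single string. The variance equals
$$\frac1{2N}\sum_{\boldsymbol{x},\boldsymbol{x}'}q(\boldsymbol{x})q(\boldsymbol{x}')\big(r(\boldsymbol{x})-r(\boldsymbol{x}')\big)^2,$$
a divergent sum of nonnegative terms, so a claimed rational bound on it is violated by a finite partial sum. Each violation is a finite computation with rationals, which ZFC can verify. Thus ZFC refutes each claimed bound and, if consistent, does not prove it. □

## B Connection to Lin & McCarthy's formulation

**Weighted Turing machines.** These machines output a fraction through two accumulators. At step $j$, the state determines whether $2^j$ is added to the numerator, and likewise for the denominator.

A program that outputs $a/b$ in binary can be put in this form mechanically, with polynomial overhead. First compute $a$ and $b$ on parallel tracks without touching the accumulators. Then scan from the lowest bit, one cell per step, adding to the corresponding accumulator at each $\mathtt 1$. The result is $2^sa/(2^sb)=a/b$ for some offset $s$. We regard this translation as part of $c$.

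**The families $\mathcal G_k$.** Lin & McCarthy's Theorem 2 states the deterministic case for a specific subfamily. For fixed $k\in\mathbb Q_{>0}$ and each input-free machine $M$, a string has weight $3^{-|\boldsymbol{x}|-1}$, plus $k$ if it encodes the accepting trace of $M$. The parameter $\boldsymbol\theta_M$ is computable from $M$. Its partition function is $1+k$ if $M$ accepts, and $1$ otherwise.

Self-application covers this form too, where it is just Turing's argument. Let $\hat Z$ be a deterministic estimator that halts on every $\boldsymbol\theta_M$, and let $M(w)$ be the input-free machine that runs $w$ on $w$. Let $E$ accept $w$ if $\hat Z(\boldsymbol\theta_{M(w)})=1$, and loop otherwise. At $\boldsymbol\theta_{M(E)}$, the estimate equals $1$ exactly when the partition function does not.
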